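# Data-Driven Stabilization of Continuous-Time LTI Systems Without a Noise Bound via Randomized Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We certify stabilizing output-feedback controllers for continuous-time linear time-invariant systems of known order from one input–output trajectory, with no known bound on the process and measurement noise. The noise must only be unable to anticipate some random signs in the input, and a false certificate has probability at most a prescribed $\alpha$. Our first design starts from any dataset and any guess of the noise bound that makes the linear matrix inequality (LMI) of Bosso et al. feasible. It continues the experiment in closed loop and replays the dataset $\lceil\log_2(1/\alpha)\rceil$ times with random signs. Acceptance is certain if the filtered noise, initial transient included, uses at most $1/50$ of the guessed energy in each time window, regardless of the plant and its dimensions. Our second design uses a prescribed input of unit amplitude and a new LMI which, for every controllable plant, becomes feasible at any finite noise power. We show that the number of random bits of the first design is minimal and that controllability is necessary. For unstable plants, the duration of the second design is optimal up to a plant-dependent factor.

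## I. Introduction

Direct data-driven control turns a recorded trajectory into a controller together with a proof of closed-loop stability [2]. With noisy data, the proof usually starts from a noise bound supplied by the user. A bound that is too large makes the design infeasible. A bound that is too small can certify a destabilizing controller.

In discrete time, an energy bound gives a matrix ellipsoid of consistent systems. Its quadratic stabilization is characterized by the matrix S-lemma [3] or by Petersen's lemma [4]. Bounded errors on both inputs and outputs are treated in [5].

In continuous time, input–output filters avoid differentiating the data [6], [7]. Bosso et al. [1] extended this approach to process and measurement noise. Their main theorem gives an LMI equivalent to quadratic stabilization of all consistent realizations, assuming controllability, excitation, and a known bound $\Delta$ on the filtered noise. That signal depends on the unknown plant. Under measurement noise, $\Delta$ is computed in [1] only for one output, using prior bounds on the noise and on the plant spectrum, and the multi-output case is left open. Wakaiki [8] later obtained a filter-free necessary and sufficient condition, which also requires a known noise-intensity matrix.

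Statistical methods offer alternatives to a deterministic bound. Uncertainty sets for stochastic noise are built in [9], and in [10] with unknown covariances. The idea that a random input yields confidence regions under arbitrary noise comes from system identification [11], [12]. Simchowitz et al. [13] combine random inputs with least-squares prefiltering to identify marginally stable discrete-time systems under adversarial noise, and Section IV builds on their idea. Our replay test borrows from randomized verification [14], watermarking [15], and closed-loop controller validation [16].

This paper removes the noise bound from the main theorem of [1].

1. We keep the dataset and the controller of [1], but treat $\Delta$ as a tuning parameter that may be wrong. A randomized continuation of the experiment measures a valid bound, for any number of outputs. The loss in noise tolerance is an absolute constant (Theorem 1).
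2. When the input can be chosen, we give an LMI in which no noise bound appears. For controllable plants it becomes feasible at any noise power (Theorem 2), including on data where the LMI of [1] is infeasible for every valid $\Delta$.
3. We prove matching limits for all procedures (Proposition 1).

Unlike [1], our guarantees need a randomized experiment and allow a small error probability. Proposition 1 shows that no deterministic procedure can do without a noise bound.

Section II states the problem, and Section III contains the main result. Section IV treats large noise, Section V gives the lower bounds, and Section VI presents two examples. Section VII concludes. The technical proofs are collected in the Appendix.

*Notation.* We write $|\cdot|$ for the Euclidean and spectral norms. For a vector or matrix function $f$ on $[0,T]$ and $S\succ0$, let
$$\langle f\rangle:=\int_0^T ff^\top\,\mathrm dt,\qquad \|f\|^2:=\operatorname{tr}\langle f\rangle,\qquad \|f\|_S:=\|S^{-1/2}f\|.$$
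Note that $\langle f\rangle\preceq\|f\|_S^2\,S$. For a signal $f$ on $[0,\infty)$, its *$k$-th window* is $f_k(t):=f(kT+t)$, $t\in[0,T]$.

## II. Problem Statement

As in [1], the plant has input $u\in\mathbb R^m$, output $y\in\mathbb R^p$, and transfer matrix $\mathcal D^{-1}\mathcal N$, where
$$\mathcal D(s)=I_ps^n+\sum_{i<n}A_is^i,\qquad \mathcal N(s)=\sum_{i<n}B_is^i .$$
Only the order $n$ is known. The plant is realized as
$$\dot x=Ax+Bu+w,\qquad y=Cx+v,\tag{1}$$
with $x\in\mathbb R^{np}$, $C=[0\ \cdots\ 0\ I_p]$, $B=\operatorname{col}(B_0,\dots,B_{n-1})$, and
$$A=\bar A\otimes I_p-\operatorname{col}(A_0,\dots,A_{n-1})\,C,$$
where $\bar A$ is the $n\times n$ lower shift matrix. The matrix $\operatorname{col}(C,\dots,CA^{n-1})$ is square and invertible. The signals $u,w,v$ are locally square integrable. The process-noise matrix of [1] is absorbed into $w$ and need not be known.

Fix a window length $T>0$. In window $k\ge1$, the experimenter may use a random sign $s_k$. Let $\mathcal F_k$ be the $\sigma$-field generated by $x(0)$, the input $u_0$, the signs $s_1,\dots,s_{k-1}$, and the noise $(w,v)$ on $[0,(k+1)T]$.

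**Assumption 1.** Each $s_k$ is uniform on $\{-1,1\}$ and independent of $\mathcal F_k$.

With independent fair signs, this holds for every deterministic noise, of any size, and for every random noise independent of the signs. The noise may also depend on $u_0$ and on the signs of earlier windows.

A *procedure* draws a random seed and generates $u$ as a causal measurable function of the seed and of $y$, so that the loop has a unique solution. Based on the same information, it may stop and either reject or return a controller. It is *$\alpha$-reliable*, with $\alpha\in(0,1)$, if
$$\mathbb P(\text{a controller is returned and does not stabilize (1)})\le\alpha$$
for every plant (1) and every $(x(0),w,v)$ independent of the seed. Here, to stabilize means to make the closed-loop state matrix Hurwitz. We seek reliable procedures that return a controller under weak conditions.

## III. Data-Driven Stabilization Without a Noise Bound

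We first recall the realization and the LMI of [1] in the generality needed here. We then show how replaying a dataset reveals the noise that corrupted it.

### A. Non-Minimal Realization

Let $\Lambda\in\mathbb R^{n\times n}$ be Hurwitz with characteristic polynomial $\mathcal D_\lambda(s)=s^n+\sum_{i<n}\lambda_is^i$. Let $\Gamma\in\mathbb R^n$ make $(\Lambda,\Gamma)$ controllable. Set $\mu:=n(p+m)$ and
$$F:=I_{p+m}\otimes\Lambda,\qquad L:=\begin{bmatrix}I_p\otimes\Gamma\\0\end{bmatrix},\qquad G:=\begin{bmatrix}0\\I_m\otimes\Gamma\end{bmatrix}.$$
The filter
$$\dot z=Fz+Gu+Ly,\qquad z(0)=0,\tag{2}$$
runs throughout the experiment. We write $\xi:=\operatorname{col}(y,-z)$ and $q_k:=z(kT)$. The controllers have the form
$$\dot x_{\rm c}=(F+GK)x_{\rm c}+Ly,\qquad u=Kx_{\rm c}.\tag{3}$$

The next statement is essentially contained in [1], [6] for controllable plants. Appendix A proves its first two items without that hypothesis.

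**Lemma 1.** *For every plant (1), there is $H\in\mathbb R^{p\times\mu}$ with*
$$H(sI-F)^{-1}[L\ \ G]=[\mathcal D_\lambda I_p-\mathcal D\ \ \ \mathcal N]/\mathcal D_\lambda,\tag{4}$$
*and the following hold.*

1. *The signal $d:=y-Hz$ is the output of an exponentially stable linear system with initial state $x(0)$ and input $(w,v)$. In particular, $u$ does not enter it.*
2. *If $F+LH+GK$ is Hurwitz, then (3) stabilizes (1).*
3. *If $(A,B)$ is controllable, so is $(F+LH,G)$.*

For $x(0)=0$, the signal $d$ is the filtered noise of [1], and the hypothesis we remove is $\langle d_0\rangle\preceq\Delta$. For $x(0)\neq0$, our $d$ also contains a decaying transient.

### B. Sets of Realizations and Their LMI

Let $M$ be a symmetric matrix of size $p+\mu$, partitioned as $\xi$. Define
$$\mathcal E(M):=\{\Theta\in\mathbb R^{p\times\mu}:[I_p\ \ \Theta]\,M\,[I_p\ \ \Theta]^\top\preceq0\}.$$
We call this set *quadratically stabilizable* if some $P\succ0$ and $K$ satisfy
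$$(F+L\Theta+GK)P+P(F+L\Theta+GK)^\top\prec0\quad\text{for all }\Theta\in\mathcal E(M).\tag{5}$$
Let $\mathcal S(M)$ be the following LMI in $(P,Q)$:
$$\begin{bmatrix}LM_{11}L^\top-FP-PF^\top-GQ-Q^\top G^\top&LM_{12}-P\\ M_{12}^\top L^\top-P&M_{22}\end{bmatrix}\succ0,\qquad P\succ0 .$$
By a Schur complement, its first inequality is equivalent to $M_{22}\succ0$ and
$$\hat AP+P\hat A^\top+LSL^\top+PM_{22}^{-1}P\prec0,\tag{6}$$
where
$$\begin{aligned}K&:=QP^{-1},& \hat H&:=-M_{12}M_{22}^{-1},\\ \hat A&:=F+L\hat H+GK,& S&:=M_{12}M_{22}^{-1}M_{12}^\top-M_{11}.\end{aligned}\tag{7}$$

The following lemma is the standard argument of [1], [3], [4]; see Appendix B.

**Lemma 2.** *Every solution of $\mathcal S(M)$ satisfies (5) with $K=QP^{-1}$. If $\mathcal E(M)$ is nonempty, then $\mathcal S(M)$ is feasible if and only if $\mathcal E(M)$ is bounded and quadratically stabilizable.*

For a dataset $(u_0,y_0)$ on $[0,T]$, let
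$$M_\Delta:=\langle\xi_0\rangle-\operatorname{diag}(\Delta,0_\mu).$$
The LMI of [1] has $n$ further rows and columns, associated with the initial state. Deleting them gives $\mathcal S(M_\Delta)$, so every solution of the LMI of [1] solves $\mathcal S(M_\Delta)$. Also, $H\in\mathcal E(M_\Delta)$ if and only if $\langle d_0\rangle\preceq\Delta$.

For $M=M_\Delta$, the matrix $\hat H$ is the least-squares estimate of $H$. With $\hat d:=y-\hat Hz$ and $Z:=\langle z_0\rangle$, we have
$$M_{22}=Z,\qquad S=\Delta-\langle\hat d_0\rangle,\qquad \int_0^T\hat d_0z_0^\top\,\mathrm dt=0.\tag{8}$$

### C. Replaying the Dataset

Suppose that the candidate controller is asked to track the recorded trajectory multiplied by a sign $s_k$. The tracking error is then driven by $d_k-s_kd_0$. The new noise $d_k$ cannot conceal the old noise $d_0$ for both signs. Moreover, the LMI bounds the gain of the nominal loop, which makes all constants independent of the plant.

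> **Algorithm 1: Stabilization with a Measured Noise Bound**
>
> **Initialization.** Take a dataset $(u_0,y_0)$ with any input. Choose any $\Delta\succ0$, possibly from the dataset. Let $N:=\lceil\log_2(1/\alpha)\rceil$.
>
> **Gain computation.** Solve $\mathcal S(M_\Delta)$ and compute (7). Reject if the LMI is infeasible or $S\not\succ0$. Let $V(q):=q^\top P^{-1}q$.
>
> **Validation.** For $k=1,2,\dots$, continue the experiment without resets.
> - Let $\omega_k:=\|t\mapsto e^{\hat At}q_k\|_Z$. If $\omega_k\le1$, set $g_k:=s_k$ (a *replay*). Otherwise, set $g_k:=0$ (a *pause*).
> - Apply $u_k=Kz_k+g_k(u_0-Kz_0)$ and record $f_k:=\hat d_k-g_k\hat d_0$.
> - After a replay, reject if $\|f_k\|_S>1/2$.
> - After a pause, reject if $V(q_{k+1})>V(q_k)-1/3$.
>
> **Deployment.** Once $N$ replays have passed, let $\tau$ be the largest of their values $\|f_k\|_S$. Return the controller (3) and the bound $\hat\Delta:=\big(\tfrac{\tau}{1-\tau}\big)^2S$.

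We can now state the main result.

**Theorem 1.** *Apply Algorithm 1 to any plant (1).*

1. *Let Assumption 1 hold. With probability at least $1-2^{-N}\ge1-\alpha$, the algorithm either rejects, or returns a stabilizing controller and a bound satisfying*
$$\langle d_0\rangle\preceq\hat\Delta\preceq\Delta .$$
2. *Suppose that $\mathcal S(M_\Delta)$ is feasible and that $\|d_k\|_\Delta^2\le\beta\le1/50$ for all $k\ge0$. Then, for all values of the signs, the algorithm returns a stabilizing controller, and $\hat\Delta\preceq50\beta\Delta$.*
3. *The validation always ends within $N+3N^2\big(V(q_1)^{1/2}+\tfrac12\big)^2$ windows, a number known at time $T$.*

*Proof.* We first derive some relations that hold whenever the validation starts. Multiply (6) by $P^{-1}$ on both sides and complete the square. Along any solution of $\dot\eta=\hat A\eta+Lf$, this gives $\dot V\le f^\top S^{-1}f-\eta^\top Z^{-1}\eta$. Hence
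$$V(\eta(T))-V(\eta(0))\le\|f\|_S^2-\|\eta\|_Z^2.\tag{9}$$
In particular, the operator $(\mathcal Gf)(t):=\int_0^te^{\hat A(t-t')}Lf(t')\,\mathrm dt'$ satisfies $\|\mathcal Gf\|_Z\le\|f\|_S$.

Let $\tilde H:=H-\hat H$, so that $\hat d=d+\tilde Hz$. By (8),
$$\langle d_0\rangle=\langle\hat d_0\rangle+\tilde HZ\tilde H^\top.\tag{10}$$
Thus $|S^{-1/2}\tilde HZ^{1/2}|\le\|d_0\|_S$, which yields
$$\|\tilde H\eta\|_S\le\|d_0\|_S\,\|\eta\|_Z\quad\text{for every }\eta.\tag{11}$$

By (2) and the choice of $u_k$, the tracking error $\eta_k:=z_k-g_kz_0$ obeys
$$\dot\eta_k=\hat A\eta_k+Lf_k,\qquad \eta_k(0)=q_k,\qquad f_k=\tilde H\eta_k+d_k-g_kd_0 .$$
Therefore $\eta_k=e^{\hat At}q_k+\mathcal Gf_k$, and
$$(I-\tilde H\mathcal G)f_k=\tilde He^{\hat At}q_k+d_k-g_kd_0.\tag{12}$$
Since $\tilde H\mathcal G$ is a Volterra operator, $I-\tilde H\mathcal G$ is invertible on $\mathcal L_2[0,T]$, whether or not $K$ stabilizes the plant.

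*Item 1.* Define $f^\star:=-(I-\tilde H\mathcal G)^{-1}d_0$, which is $\mathcal F_1$-measurable. By (11),
$$\|d_0\|_S\le(1+\|d_0\|_S)\,\|f^\star\|_S.\tag{13}$$
In a replay, (12) reads $f_k=b_k+s_kf^\star$, where $b_k$ is $\mathcal F_k$-measurable by Lemma 1. The triangle inequality gives $\|b_k+f^\star\|_S+\|b_k-f^\star\|_S\ge2\|f^\star\|_S$. So at most one of the two signs produces $\|f_k\|_S<\|f^\star\|_S$. Call such a replay *misleading*.

Let $X_k:=2^j$ if exactly $j$ replays occur in windows $1,\dots,k$ and all of them are misleading. Let $X_k:=0$ if some replay so far is not misleading. The decision to replay in window $k$ is $\mathcal F_k$-measurable, so $\mathbb E[X_k\mid\mathcal F_k]\le X_{k-1}$, with $X_0=1$. By Markov's inequality and letting $k\to\infty$, the probability of $N$ misleading replays is at most $2^{-N}$.

Outside that event, acceptance implies $\|f^\star\|_S\le\tau\le1/2$. Then (13) gives $\|d_0\|_S\le\tau/(1-\tau)\le1$, so
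$$\langle d_0\rangle\preceq\hat\Delta\preceq S\preceq\Delta .$$
Hence $H\in\mathcal E(M_\Delta)$, and the controller is stabilizing by Lemmas 1 and 2.

*Item 2.* By (10), $\langle\hat d_0\rangle\preceq\langle d_0\rangle\preceq\Delta/50$. Thus $H\in\mathcal E(M_\Delta)$, so $K$ is stabilizing, and $S\succeq\frac{49}{50}\Delta\succ0$. It follows that
$$\|d_k\|_S\le\sigma:=(50\beta/49)^{1/2}\le1/7\quad\text{for all }k\ge0 .$$
From (11) and (12),
$$\|f_k\|_S\le\frac{\sigma}{1-\sigma}\,(\omega_k+1+|g_k|).\tag{14}$$

In a replay, the right-hand side is at most $3\sigma/(1-\sigma)\le1/2$, so the test passes.

In a pause, $\omega_k>1$ and (14) gives $\|f_k\|_S\le\omega_k/3$. Then $\|\eta_k\|_Z\ge\omega_k-\|f_k\|_S\ge2\omega_k/3$. By (9), $V$ decreases by at least $\omega_k^2/3>1/3$, so this test passes too.

By item 3, proved next, the algorithm terminates and hence accepts. Finally, $\tau/(1-\tau)\le3\sigma/(1-4\sigma)\le7\sigma$. Therefore $\hat\Delta\preceq49\sigma^2S\preceq50\beta\Delta$.

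*Item 3.* Let $a:=V(q_1)^{1/2}+1/2$. We have $q_{k+1}=\eta_k(T)+g_kq_1$. By (9), a passed replay increases $V^{1/2}$ by at most $a$, while a passed pause lowers $V$ by at least $1/3$. Thus $V^{1/2}\le ja$ before the $j$-th replay, and that replay, if passed, increases $V$ by at most $(2j+1)a^2$.

All pauses precede the $N$-th replay. Hence the number of passed pauses is at most $3a^2\sum_{j=0}^{N-1}(2j+1)=3N^2a^2$. There are at most $N$ other windows. ∎

The guess $\Delta$ can be eliminated. Let $\bar\delta$ be the supremum of the $\delta$ for which $\mathcal S(M_{\delta I})$ is feasible; this is a semidefinite program. It is bounded above because, for large $\delta$, the set $\mathcal E(M_{\delta I})$ contains the realization of an unstabilizable plant.

**Corollary 1.** *Run Algorithm 1 with $\Delta=\frac{50}{51}\bar\delta I_p$, rejecting unless $\bar\delta>0$. This procedure is $\alpha$-reliable and uses no information on the noise. Let $\delta^\star:=\sup_{k\ge0}\|d_k\|^2$. If the LMI of [1] is feasible with the bound $51\delta^\star I_p$, the procedure returns a stabilizing controller with certainty, and $\hat\Delta\preceq50\delta^\star I_p$.*

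*Proof.* Feasibility is preserved when $\delta$ decreases, so the chosen $\Delta$ is feasible. Reliability is item 1. The last hypothesis and strictness of the LMI give $\bar\delta>51\delta^\star$. Item 2 then applies with $\beta=51\delta^\star/(50\bar\delta)$. ∎

For experiments started at rest, not knowing the noise energy per window thus costs at most a factor $51$ in tolerated energy. The factor does not depend on the plant, on $(n,m,p,T)$, on the filter, or on the input. The measured $\hat\Delta$ supplies, by experiment, the multi-output bound left open in [1].

## IV. Feasibility at Any Noise Level

Theorem 1 guarantees acceptance only when the first window has a good signal-to-noise ratio, and it counts the initial transient as noise. We now lift both restrictions by averaging over many windows. The free response may grow exponentially, so we first remove it using recursive least-squares residuals [17].

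Define the nondecreasing function
$$\psi_\alpha(x):=\inf\Big\{2^{j+1}\log\frac{2(|j|+3)^2}{\alpha}\ :\ j\in\mathbb Z,\ 2^j\ge x\Big\},\qquad x\ge0 .$$
The next lemma is a self-normalized form of an inequality of Pinelis [18], proved in Appendix C.

**Lemma 3.** *Let Assumption 1 hold, and let $a_k\in\mathcal L_2[0,T]$ be $\mathcal F_k$-measurable. With probability at least $1-\alpha$,*
$$\Big\|\frac1N\sum_{k=1}^Ns_ka_k\Big\|^2\le\psi_\alpha\Big(\frac1{N^2}\sum_{k=1}^N\|a_k\|^2\Big).$$
*Moreover, $\psi_\alpha\big(1/(\kappa\log(2/\alpha))\big)\to0$ as $\kappa\to\infty$, uniformly in $\alpha$.*

> **Algorithm 2: Stabilization from Random-Sign Data**
>
> **Experiment.** Choose $N\ge1$. Let $r(t)$ be the $i$-th unit vector of $\mathbb R^m$ for $t\in[(i-1)T/m,\,iT/m)$. Apply $u_0=0$ and $u_k=s_kr$ for $k=1,\dots,N$.
>
> **Filtering.** With $R_0:=I_\mu$ and $\Psi_0:=0$, compute
> $$R_k:=R_{k-1}+q_kq_k^\top,\qquad \Psi_k:=\sum_{j=1}^k\xi_jq_j^\top R_k^{-1},$$
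> $$\gamma_k:=(1+q_k^\top R_{k-1}^{-1}q_k)^{-1/2},\qquad \varepsilon_k:=\gamma_k(\xi_k-\Psi_{k-1}q_k).$$
>
> **Gain computation.** Set
> $$\bar\varepsilon:=\frac1N\sum_{k=1}^Ns_k\varepsilon_k,\qquad Y:=\sum_{k=1}^N\|\varepsilon_k\|^2,\qquad M_\alpha:=\langle\bar\varepsilon\rangle-\psi_\alpha(Y/N^2)\,I .$$
> If $\mathcal S(M_\alpha)$ is feasible, return (3) with $K=QP^{-1}$. Otherwise, reject.

**Theorem 2.** *Apply Algorithm 2 to any plant (1), and let Assumption 1 hold.*

1. *With probability at least $1-\alpha$, $H\in\mathcal E(M_\alpha)$. On this event, $\mathcal S(M_\alpha)$ is feasible if and only if $\mathcal E(M_\alpha)$ is bounded and quadratically stabilizable, and every solution gives a stabilizing controller.*
2. *If $(A,B)$ is controllable, there is $c>0$, depending only on $(A,B,\Lambda,\Gamma,T)$, with the following property. Outside an event of probability at most $\alpha$, the LMI is feasible whenever*
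$$N^2\ge cJ\log\frac2\alpha,\qquad J:=N+|x(0)|^2+\int_0^{(N+1)T}\big(|w|^2+|v|^2\big)\,\mathrm dt.\tag{15}$$

*Proof.* Let $\theta:=(I+HH^\top)^{-1/2}[I_p\ \ H]$, so that $\theta\theta^\top=I_p$. Since $[I_p\ \ H]\xi_k=d_k$, the function $a_k:=\theta\varepsilon_k$ is $\mathcal F_k$-measurable. Also, $\sum_k\|a_k\|^2\le Y$.

By Lemma 3, with probability at least $1-\alpha$ we have $\|\theta\bar\varepsilon\|^2\le\psi_\alpha(Y/N^2)$. This implies $\theta M_\alpha\theta^\top\preceq0$, that is, $H\in\mathcal E(M_\alpha)$. Lemmas 1 and 2 complete item 1. Item 2 is proved in Appendix D. ∎

For a fixed initial state and noise of average power $\sigma^2$, condition (15) requires $N=O\big((1+\sigma^2)\log(2/\alpha)\big)$ windows. This number need not be known in advance.

**Corollary 2.** *Along one experiment, test the LMI at $N=2^i$ with level $\alpha_i:=\alpha/(i(i+1))$, $i\ge1$, and stop when it is feasible. This procedure is $\alpha$-reliable. Under Assumption 1, it stops almost surely if $(A,B)$ is controllable and the noise energy on $[0,t]$ is $O(t^{2-\epsilon})$ for some $\epsilon>0$.*

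*Proof.* Since $\sum_i\alpha_i=\alpha$, reliability follows from a union bound. Condition (15) with level $\alpha_i$ holds for all large $i$. By the Borel–Cantelli lemma, almost surely only finitely many of the exceptional events in item 2 occur. ∎

## V. Remarks on What Cannot Be Improved

The following limits apply to all procedures, whether or not they use filters or LMIs. The proof is in Appendix E.

**Proposition 1.** *Consider an $\alpha$-reliable procedure.*

1. *Suppose that its seed consists of $b$ fair bits, and that it returns a controller for some plant, noise, and seed. Then $b\ge\log_2(1/\alpha)$.*
2. *If $(A,B)$ is not controllable, it returns a controller with probability at most $\alpha$, for every $(x(0),w,v)$ independent of the seed.*
3. *Suppose that $A$ is not Hurwitz and that the procedure always keeps $|u(t)|\le1$. For each $\sigma>0$ there is a Gaussian noise, independent of the seed, with $\mathbb E(|w(t)|^2+|v(t)|^2)\le c'\sigma^2$ and $c'=c'(A,B)$, for which the following holds. If, from $x(0)=0$, a controller is returned by time $t_{\rm f}$ with probability at least $1/2$, then*
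$$t_{\rm f}\ge\sigma^2\log\frac1{4\alpha}.$$

Item 1 excludes deterministic procedures. Algorithm 1 draws signs only in replays, so it uses the least possible number of bits.

Item 2 and Corollary 2 show that, under noise of finite power, a plant can be reliably certified with probability one if and only if it is controllable.

For $\sigma\ge1$ and $\alpha\le1/8$, Algorithm 2 attains the bound in item 3 up to a factor independent of $\sigma$ and $\alpha$. This follows from (15) and Markov's inequality applied to $J$.

## VI. Examples

Both examples are analytical.

### A. Scalar System with a Wrong Noise Bound

Consider $\dot x=x-u+w$, $y=x$, with $x(0)=0$ and $w(t)=2\sin(5\pi t)$. Apply $u_0(t)=\sin(5\pi t)$. The dataset coincides with a noise-free response of $\dot x=x+u$. It satisfies the excitation condition of [1], so the LMI of [1] is feasible for small $\Delta>0$ by [1, Cor. 1].

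The resulting controller stabilizes $\dot x=x+u$ but not the true plant. Indeed, the two closed-loop characteristic polynomials are monic and of the form $(s-1)a(s)\mp b(s)$. They cannot both be positive at $s=1$. By Theorem 1, Algorithm 1 rejects this controller with probability at least $1-2^{-N}$.

### B. Unstable System with a Sensor Bias

Let $\mathcal D(s)=s^2-1$, $\mathcal N=1$, $x(0)=0$, $w=0$, and $v\equiv b$ with $|b|>1$. Take any filter with real poles and any input with $|u|\le1$. Use the whole interval $[0,t_{\rm f}]$ as the dataset of [1].

The filtered noise tends exponentially to $-b/\lambda_0$. Its $\mathcal L_2[0,t_{\rm f}]$ norm is therefore $|b|\sqrt{t_{\rm f}}/\lambda_0+O(1)$.

Now consider the unstabilizable plant $\mathcal D'(s)=s(s-1)$, $\mathcal N'=0$. By (4), its residual on the same data is
$$y-H'z=\frac{s}{(s+1)\mathcal D_\lambda(s)}\,u+\frac{s(s-1)}{\mathcal D_\lambda(s)}\,v .$$
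The second term decays exponentially, and $|\mathcal D_\lambda(\mathrm i\omega)|\ge\lambda_0$. So this residual has norm at most $\sqrt{t_{\rm f}}/\lambda_0+O(1)$.

For all large $t_{\rm f}$, the unstabilizable plant is thus consistent with every valid $\Delta$, including the exact noise energy. The LMI of [1] is then infeasible. This applies in particular to the input of Algorithm 2. On those same data, $\mathcal S(M_\alpha)$ is feasible with probability at least $1-\alpha$ once $N$ exceeds a constant times $(1+b^2)\log(2/\alpha)$.

## VII. Conclusion

The noise bound in data-driven stabilization can be replaced by random signs that the noise does not anticipate. Closed-loop replays measure the bound for a given dataset, losing only an absolute factor in noise tolerance. A longer experiment certifies every controllable plant at any finite noise power.

The order must still be known. The signals of an unstable plant may also become large during the experiment, especially in Algorithm 2. Output constraints and the best constant in Theorem 1 remain open.

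## Appendix: Technical Proofs

### A. Proof of Lemma 1

Since $(\Lambda,\Gamma)$ is controllable, the entries of $\mathcal D_\lambda(s)(sI-\Lambda)^{-1}\Gamma$ form a basis of the polynomials of degree less than $n$. Hence (4) has a unique solution $H$.

Let $B_y:=\operatorname{col}(\lambda_iI_p-A_i)_{i<n}$ and $\tilde\Lambda:=A-B_yC$. This is the block companion matrix of $\mathcal D_\lambda I_p$, so it is Hurwitz and
$$C(sI-\tilde\Lambda)^{-1}=[I_p\ \ sI_p\ \cdots\ s^{n-1}I_p]/\mathcal D_\lambda(s).$$
Thus $C(sI-\tilde\Lambda)^{-1}[B_y\ \ B]$ equals the right-hand side of (4). Rewrite (1) as
$$\dot x=\tilde\Lambda x+B_yy+Bu+w-B_yv.\tag{16}$$
The contribution of $(y,u)$ to $Cx$ is then $Hz$. This leaves
$$d(t)=v(t)+Ce^{\tilde\Lambda t}x(0)+C\int_0^te^{\tilde\Lambda(t-t')}\big(w-B_yv\big)(t')\,\mathrm dt',$$
which proves item 1.

In the noise-free loop with (3), the same computation gives $y-Hx_{\rm c}=Ce^{\tilde\Lambda t}x(0)-He^{Ft}x_{\rm c}(0)\to0$. Also,
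$$\dot x_{\rm c}=(F+LH+GK)x_{\rm c}+L(y-Hx_{\rm c}).$$
So $x_{\rm c}$, $u$, and $y$ tend to zero, and then $x\to0$ by (16). This proves item 2.

For item 3, let $h^\top(sI-F-LH)^{-1}G=0$. The noise-free transfer matrix from $u$ to $z$ equals both $(sI-F-LH)^{-1}G$ and $(sI-F)^{-1}\big(LC(sI-A)^{-1}B+G\big)$. Hence
$$a(s)C(sI-A)^{-1}B+b(s)=0,\qquad [a\ \ b]:=\mathcal D_\lambda\,h^\top(sI-F)^{-1}[L\ \ G].$$
Here $a=\sum_{i<n}a_is^i$ and $b$ are polynomial rows. The strictly proper part of this identity is $\big(\sum_ia_iCA^i\big)(sI-A)^{-1}B=0$. Controllability gives $\sum_ia_iCA^i=0$, so $a=0$. Then $b=0$, and $h=0$ by the basis property. ∎

### B. Proof of Lemma 2

Multiply the first inequality of $\mathcal S(M)$ by $[I_\mu\ \ L\Theta]$ on the left and by its transpose on the right. This shows that the left-hand side of (5) is strictly less than $L[I\ \ \Theta]M[I\ \ \Theta]^\top L^\top$, which proves the first claim. Feasibility also gives $M_{22}\succ0$, in which case
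$$\mathcal E(M)=\{\Theta:(\Theta-\hat H)M_{22}(\Theta-\hat H)^\top\preceq S\}$$
is bounded.

Conversely, let $\mathcal E(M)$ be bounded and contain some $\Theta_0$, and let (5) hold. Suppose that $h^\top M_{22}h\le0$ for some $h\ne0$, and set $b:=(M_{12}+\Theta_0M_{22})h$. Replacing $\Theta_0$ by $\Theta_0+ah^\top$ adds
$$ab^\top+ba^\top+(h^\top M_{22}h)aa^\top$$
to the quadratic form. This term is negative semidefinite for $a=-tb$, $t\ge0$, and for every $a$ if $b=0$. That contradicts boundedness.

Hence $M_{22}\succ0$ and $S\succeq0$. The set then contains $\hat H+S^{1/2}\Upsilon M_{22}^{-1/2}$ for all $|\Upsilon|\le1$.

Petersen's lemma (see [4]) states that if $\Omega+U\Upsilon W+(U\Upsilon W)^\top\prec0$ for all $|\Upsilon|\le1$, then $\Omega+\kappa UU^\top+\kappa^{-1}W^\top W\prec0$ for some $\kappa>0$. Apply it with $\Omega=\hat AP+P\hat A^\top$, $U=LS^{1/2}$, and $W=M_{22}^{-1/2}P$. Dividing by $\kappa$ gives (6) for $P/\kappa$. ∎

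### C. Proof of Lemma 3

The function $t\mapsto\cosh\sqrt t$ is convex on $[0,\infty)$. Together with the Cauchy–Schwarz inequality, this gives, for $x,a$ in a Hilbert space,
$$\tfrac12\big(\cosh\|x+a\|+\cosh\|x-a\|\big)\le\cosh\|x\|\cosh\|a\|\le e^{\|a\|^2/2}\cosh\|x\| .$$
Let $X:=\|\sum_ks_ka_k\|$ and $U:=\sum_k\|a_k\|^2$. Conditioning successively on $\mathcal F_N,\dots,\mathcal F_1$ yields $\mathbb E[\cosh(\nu X)e^{-\nu^2U/2}]\le1$ for every $\nu>0$.

For $j\in\mathbb Z$, set
$$\ell_j:=\log\frac{2(|j|+3)^2}{\alpha},\qquad \nu_j:=\Big(\frac{2\ell_j}{2^jN^2}\Big)^{1/2}.$$
By Markov's inequality, $\nu_jX-\nu_j^2U/2\le\ell_j$ except with probability at most $\alpha/(|j|+3)^2$. These probabilities sum to less than $\alpha$. Outside their union, $U\le2^jN^2$ implies $X^2\le2^{j+1}\ell_jN^2$ for every $j$. This is the first claim.

For the second, let $\ell:=\log(2/\alpha)\ge\log2$ and $\kappa\ge2$. Choosing $j=\lceil-\log_2(\kappa\ell)\rceil$ gives
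$$\psi_\alpha\Big(\frac1{\kappa\ell}\Big)\le\frac4\kappa+\frac{8\log(3+\log_2(\kappa\ell))}{\kappa\ell}.$$
This tends to zero uniformly in $\ell\ge\log2$. ∎

### D. Proof of Theorem 2, Item 2

The constants $c_i$ depend only on $(A,B,\Lambda,\Gamma,T)$. Let $A_H:=F+LH$ and $C_H:=\operatorname{col}(H,-I_\mu)$. Then $\dot z=A_Hz+Gu+Ld$ and $\xi=C_Hz+\operatorname{col}(d,0)$. Hence, for $k\ge1$,
$$\xi_k=s_k\phi+\Psi^\star q_k+\mathcal Td_k,\tag{17}$$
where $\mathcal T$ is a bounded operator and
$$\Psi^\star(t):=C_He^{A_Ht},\qquad \phi:=C_Hz^r,\qquad z^r(t):=\int_0^te^{A_H(t-t')}Gr(t')\,\mathrm dt' .$$
By Lemma 1, $\sum_{k=0}^N\|d_k\|^2\le c_0J$.

*Step 1: a margin.* Suppose that $h^\top z^r=0$ on $[0,T]$. Differentiating on the first subinterval and using analyticity shows that the first entry of $h^\top e^{A_Ht}G$ vanishes for all $t$. The first input then contributes nothing to $h^\top z^r$, and the argument repeats on each later subinterval. By Lemma 1, $h=0$.

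Thus $\langle z^r\rangle\succ0$ and $\mathcal E(\langle\phi\rangle)=\{H\}$. This set is quadratically stabilizable, so $\mathcal S(\langle\phi\rangle)$ is feasible by Lemma 2. By strictness, $\mathcal S(\langle\phi\rangle-\epsilon I)$ is feasible for some $\epsilon>0$.

*Step 2: residual energy.* Let $\mathcal C_k(\Psi):=\|\Psi\|^2+\sum_{j=1}^k\|\xi_j-\Psi q_j\|^2$. Completing the square gives $\mathcal C_k(\Psi)=\min\mathcal C_k+\|(\Psi-\Psi_k)R_k^{1/2}\|^2$. Therefore
$$\min\mathcal C_k-\min\mathcal C_{k-1}=\min_D\Big(\|DR_{k-1}^{1/2}\|^2+\|\xi_k-\Psi_{k-1}q_k-Dq_k\|^2\Big)=\|\varepsilon_k\|^2 .$$
Summing and using (17), we get $Y\le\mathcal C_N(\Psi^\star)\le c_1J$.

By (17), $b_k:=\varepsilon_k-\gamma_ks_k\phi$ is $\mathcal F_k$-measurable. Moreover, $\sum_k\|b_k\|^2\le2Y+2N\|\phi\|^2\le c_2J$, with $c_2\ge c_1$. Write
$$\bar\varepsilon=\bar\gamma\phi+\bar b,\qquad \bar\gamma:=\frac1N\sum_k\gamma_k,\qquad \bar b:=\frac1N\sum_ks_kb_k .$$
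By Lemma 3, with probability at least $1-\alpha$,
$$\|\bar b\|^2\le\rho:=\psi_\alpha(c_2J/N^2).$$
We work on this event and assume (15).

*Step 3: the weights.* Take $c\ge2$, so that $J\le N^2$. Then $|q_{k+1}|\le c_3(|q_k|+N)$ with $q_0=0$, and so $|q_k|\le c_4^N$ for $k\le N$. Since $\gamma_k^2=\det R_{k-1}/\det R_k$, the arithmetic–geometric mean inequality gives
$$\bar\gamma\ge(\det R_N)^{-1/(2N)}\ge(1+Nc_4^{2N})^{-\mu/(2N)}\ge c_5>0 .$$

*Step 4: feasibility.* For vectors $a,b$, we have $(a+b)(a+b)^\top\succeq\frac12aa^\top-bb^\top$. Hence
$$M_\alpha\succeq\tfrac12\bar\gamma^2\langle\phi\rangle-2\rho I .$$
By Lemma 3, we can choose $c$, independently of $\alpha$, so that (15) implies $\rho\le\epsilon c_5^2/4$. Then $M_\alpha\succeq\frac12\bar\gamma^2(\langle\phi\rangle-\epsilon I)$. A solution of $\mathcal S(\langle\phi\rangle-\epsilon I)$, multiplied by $\bar\gamma^2/2$, therefore solves $\mathcal S(M_\alpha)$. ∎

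### E. Proof of Proposition 1

*Item 1.* Fix a seed and an output record $y^\star$ for which a controller is returned. Consider an unstable plant with $B=0$, $x(0)=0$, $w=0$, and $v=y^\star$, extended by zero. Its output is $y^\star$ for every input. With probability $2^{-b}$ the same seed is drawn, and a controller is returned for an unstabilizable plant. Hence $2^{-b}\le\alpha$.

*Item 2.* In a Kalman decomposition of $(A,B)$, add $\kappa I$ to the uncontrollable diagonal block, and call the result $A'$. The transfer matrix is unchanged. The determinant of $\operatorname{col}(C,\dots,CA'^{\,n-1})$ is a polynomial in $\kappa$ that is nonzero at $\kappa=0$. For large $\kappa$, it is therefore nonzero and $(A',B)$ is unstabilizable.

This system is similar to one of the form (1). Indeed, define $A_i'$ by $CA'^{\,n}=-\sum_{i<n}A_i'CA'^{\,i}$. The companion pair built from the $A_i'$ satisfies the same identity, so the two pairs coincide in the coordinates given by their observability matrices.

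Start the new plant at rest with no process noise. Let its measurement noise be the zero-input output of the original noisy plant. The two plants give the same output for every input, so a controller is returned with the same probability. For the new plant every returned controller fails, so this probability is at most $\alpha$.

*Item 3.* Let $W$ be an $m$-dimensional Brownian motion independent of the seed. Define
$$\mathrm d\nu=-\nu\,\mathrm dt+\sigma\,\mathrm dW,\qquad \nu(0)=0,\qquad w:=(A+I)B\nu,\qquad v:=CB\nu .$$
The power bound follows from $\mathbb E|\nu(t)|^2\le m\sigma^2/2$. With $\bar x:=x+B\nu$, the plant becomes
$$\mathrm d\bar x=(A\bar x+Bu)\,\mathrm dt+\sigma B\,\mathrm dW,\qquad y=C\bar x.\tag{18}$$
The unstabilizable plant $(A,0)$ with the same $(w,v)$ obeys (18) without the term $Bu$. Let $\mathbb P_0$ describe the experiment on that plant, and set
$$\Xi:=\exp\Big(\frac1\sigma\int_0^{t_{\rm f}}u^\top\mathrm dW-\frac1{2\sigma^2}\int_0^{t_{\rm f}}|u|^2\,\mathrm dt\Big).$$

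The input is bounded and adapted to the filtration generated by the seed and $W$. By Girsanov's theorem [19, Sec. 3.5], $\mathrm d\mathbb P_1:=\Xi\,\mathrm d\mathbb P_0$ is a probability measure. Under it, the seed keeps its law and $W-\sigma^{-1}\int u\,\mathrm dt$ is a Brownian motion independent of the seed. By (18) and uniqueness of solutions, $\mathbb P_1$ describes the experiment on $(A,B)$.

The variable $\Xi^2$ is a mean-one exponential of the same type, multiplied by $\exp(\sigma^{-2}\int|u|^2\,\mathrm dt)$. Thus $\mathbb E_0\Xi^2\le e^{t_{\rm f}/\sigma^2}$.

Let $\mathcal A$ be the event that a controller is returned by time $t_{\rm f}$. Reliability gives $\mathbb P_0(\mathcal A)\le\alpha$. By the Cauchy–Schwarz inequality,
$$\tfrac14\le\mathbb P_1(\mathcal A)^2\le\mathbb P_0(\mathcal A)\,\mathbb E_0\Xi^2\le\alpha\,e^{t_{\rm f}/\sigma^2},$$
which is the claimed bound. ∎
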